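# A Linear Programming Policy for Unknown Smooth Systems: Safety, Stability and Cost Bounds from Finitely Many Inexact Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the control of an unknown constrained system by convex combinations of stored inputs. Rosolia, Zhang and Borrelli proved feasibility, stability and a cost bound for such a policy when the system is linear and the data are exact. We extend these guarantees to nonlinear systems with a known curvature bound, to data with known error bounds, and to persistent disturbances below a computed level. After initialization, the policy solves one linear program per step. From every state in a safe set computed from the data, it satisfies the constraints, converges exponentially up to the effect of the disturbance, and obeys an undiscounted cost bound. If a number $R$ computed from the data is below one and the disturbance is small enough, the safe set contains a neighborhood of the origin. In the worst case over data sets, no controller can improve this threshold for exponential stability, or the leading constant of the cost bound.

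## I. Introduction

A system that repeats a task accumulates trajectories which are known to be safe. A controller that recombines them needs no model and little computation. The difficulty is to prove that the recombination is also safe, since it visits states that were never recorded.

For linear systems this follows from convexity. Learning Model Predictive Control builds a terminal set and cost from stored trajectories [2], [3]. Rosolia, Zhang and Borrelli [1] observed that the multipliers which interpolate the stored costs can also be applied to the stored inputs. Their Propositions 1–3 establish feasibility, asymptotic stability and a cost bound. They assume an undisturbed linear system, convex cost and constraints, and exact trajectories ending at the origin. They also drive a nonlinear car with a local variant, which they justify informally. Later nonlinear results use structure or a model: a convexity property of the dynamics [4], lifted outputs [5], feedback linearization [6], or funnels computed from the equations of motion [7].

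Nearest-neighbor policies apply to general Lipschitz systems. Castellano, Pan and Mallada [8] prove feasibility and a cost bound from optimal trajectories that cover the state space and satisfy tightened constraints. Their cost bound requires the discount factor times the Lipschitz constant of the dynamics to be less than one. The extension to suboptimal demonstrations [9] keeps this requirement. Chain policies [10] give practical stability, with a sample bound exponential in the dimension.

Direct data-driven designs treat the nonlinearity through Taylor remainders or known basis functions, and typically solve semidefinite programs [11]–[13]. Curvature bounds have also been used to certify the local stability of a given feedback [14]. Lipschitz bounds have been used to bound the achievable cost from below [15].

In this paper we prove all three guarantees of [1] for unknown nonlinear systems with a known curvature bound. We add one inequality to the linear program of [1] and modify its cost coefficients. The inequality holds some weight in reserve on one stored trajectory, and this weight is spent to cancel prediction errors as they occur. The results are the following.

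- The guarantees hold on a computed safe set for any finite collection of feasible trajectories with known error bounds, whatever generated them. Small persistent disturbances, nonconvex constraints and semiconvex costs are allowed (Propositions 1–3). Under the assumptions of [1], we recover its policy, safe set and cost bound (Proposition 4).
- A tube around a trajectory is certified by $2n$ suitable neighboring trajectories per step, where $n$ is the state dimension (Proposition 5). If the linearization at the origin is stabilizable, finite data can certify a neighborhood of any state that has a strictly feasible convergent trajectory of finite cost (Proposition 8).
- On a family of data sets, the stability threshold and the leading constant of the cost bound are optimal among all controllers (Proposition 6).

We ask for more smoothness than [8]–[10]. In exchange, we need no discount, no bound on the open-loop gain and no cover of the state space. We also need no basis functions and no excitation of the inputs.

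Several ingredients are borrowed. Shifting multipliers along stored trajectories is the argument of [1], [3], and interpolating inputs goes back to vertex control [16]. The variance bound on the interpolation error is classical [17], as is the use of contractive sets to absorb disturbances [18]. The condition $R<1$ is of small-gain type [19]. To our knowledge, the reserve construction and the resulting guarantees are new.

Section II states the problem and Section III constructs the policy. Section IV proves its properties. Section V gives analytic examples, including the lower bounds.

## II. Problem Formulation

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|$ for the $\ell_1$ norm. The set of signed unit vectors of $\mathbb R^n$ is $\mathcal W=\{\pm e_1,\dots,\pm e_n\}$. A minimum over an empty set is $\infty$, and $\infty\cdot0=0$.

The system and its constraints are

$$x_{t+1}=f(x_t,u_t)+d_t,\qquad \|d_t\|\le\omega,\qquad z_t=(x_t,u_t)\in\mathcal Z. \tag{1}$$

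Here $x_t\in\mathbb R^n$, the map $f$ is unknown, $f(0)=0$, and $\omega\ge0$ is known.

Finitely many finite trajectories are stored. We number their state-input pairs $z^k=(x^k,u^k)$, $k=1,\dots,K$, and add the sample $z^0=0$. Let $\sigma k$ be the sample that follows $k$ in its trajectory. We set $\sigma k=0$ if $k$ is the last sample of a trajectory or $k=0$. Let $N_k$ be the least $s$ with $\sigma^sk=0$, and let $T=\max_kN_k$. We assume that some stored state is nonzero.

**Assumption 1.** Every $z^k$ belongs to $\mathcal Z$. Numbers $r_k$, with $r_0=0$, are known such that

$$\|f(z^k)-x^{\sigma k}\|\le r_k. \tag{2}$$

**Assumption 2.** For each sample $a$, a convex set $\mathcal Z_a$ with $z^a\in\mathcal Z_a\subseteq\mathcal Z$ is given. The map $f$ is differentiable on $\mathcal Z_a$, and for a known $L\ge0$,

$$\|f(z')-f(z)-Df(z)(z'-z)\|\le\tfrac L2|z'-z|^2\qquad\forall z,z'\in\mathcal Z_a. \tag{3}$$

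**Assumption 3.** The stage cost satisfies $h\ge0$, $h(0)=0$, and $h(x,u)>0$ for $x\ne0$. For a known $m\ge0$, the function $h+\frac m2|\cdot|^2$ is convex on every $\mathcal Z_a$.

**Remark 1.** The numbers $r_k$ account for disturbances during recording and for trajectories that stop short of the origin. Inequality (3) holds for some $L$ whenever the Jacobian of $f$ is Lipschitz. If $\mathcal Z$ is convex and both bounds hold throughout it, one can take $\mathcal Z_a=\mathcal Z$.

## III. Proposed Approach

We compare the stored trajectories with one of them, whose current sample $a$ is called the *reference*. For a nonlinear system, advancing the multipliers along the stored trajectories predicts the next state with an error. This error can be cancelled by moving weight from the reference to other samples. The moved weight causes further errors later, so we first compute labels that account for all of them.

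There are two design parameters. The number $\Lambda>0$ caps the cost of the trajectories in use. The number $q\ge1$ creates a margin for disturbances, and one can take $q=1$ if $\omega=0$.

### A. Sample Labels

For samples $a$ and $k$, define

$$\varepsilon^a_k=\tfrac L2|z^k-z^a|^2+r_k,\qquad \ell^a_k=h(z^k)+\tfrac m2|z^k-z^a|^2,$$

and accumulate these along the two trajectories:

$$E^a_k=\sum_{s\ge0}\varepsilon^{\sigma^sa}_{\sigma^sk},\qquad J^a_k=\sum_{s\ge0}\ell^{\sigma^sa}_{\sigma^sk}. \tag{4}$$

Terms with $s\ge T$ vanish. The samples *compatible* with $a$ are

$$\mathcal C_a=\{k:\ J^a_k\le\Lambda,\ \ z^{\sigma^sk}\in\mathcal Z_{\sigma^sa}\ \ \forall s\ge0\}.$$

Stability at the origin will be governed by

$$R=\max_{w\in\mathcal W}\ \min_{\nu\ge0}\Big\{\sum_{k\in\mathcal C_0}\nu_kE^0_k:\ \sum_{k\in\mathcal C_0}\nu_kx^k=w\Big\}. \tag{5}$$

This number bounds the new error that is created when one unit of error is cancelled.

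Next we define a *price* $\gamma_a\in(0,\infty]$, the weight needed to cancel one unit of error at reference $a$. At the origin it is

$$\gamma_0=\max_{w\in\mathcal W}\ \min_{\mu\ge0}\Big\{\sum_{k\in\mathcal C_0}q^{N_k}\mu_k:\ \sum_{k\in\mathcal C_0}\mu_k\big(x^k-q^{N_k}E^0_k\,w\big)=w\Big\}. \tag{6}$$

We then process the references in order of increasing $N_a$, starting with $a=0$. Set

$$P^a_k=\sum_{s\ge0}\gamma_{\sigma^{s+1}a}\,\varepsilon^{\sigma^sa}_{\sigma^sk},\qquad \mathcal I_a=\{k\in\mathcal C_a:\ P^a_k<\infty\},$$

$$\alpha^a_k=q^{\max(N_a,N_k)}\big(\mathbf 1\{k\ne a\}+P^a_k\big),\qquad \beta^a_k=J^a_k+\Lambda P^a_k, \tag{7}$$

and, for $a\ne0$,

$$\gamma_a=\max_{w\in\mathcal W}\ \min_{\nu\ge0}\Big\{\sum_{k\in\mathcal I_a}\nu_k\alpha^a_k:\ \sum_{k\in\mathcal I_a}\nu_k(x^k-x^a)=w\Big\}. \tag{8}$$

Each step uses only prices that are already known, and takes $2n$ linear programs. All of this is done offline.

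### B. Safe Set

Let $\mathcal{CS}_a$ be the set of states $x$ for which some multipliers $(\lambda_k)_{k\in\mathcal I_a}$ satisfy

$$\lambda\ge0,\qquad\sum_k\lambda_k=1,\qquad\sum_k\lambda_kx^k=x,\qquad\sum_k\lambda_k\alpha^a_k\le1. \tag{9}$$

For $q=1$ the last inequality reads $\lambda_a\ge\sum_k\lambda_kP^a_k$. In words, the reference must hold enough weight to pay for all future corrections.

A reference $a$ is *admissible* if $a\in\mathcal I_a$ and $\omega\,\gamma_{\sigma^sa}\le1-1/q$ for all $s\ge1$. The safe set $\mathcal{CS}$ is the union of the polytopes $\mathcal{CS}_a$ over the admissible references.

### C. Q-function

Define

$$Q_a(x)=\min\Big\{\sum_{k\in\mathcal I_a}\lambda_k\beta^a_k:\ \lambda\text{ satisfies (9)}\Big\},\qquad Q(x)=\min_{a\text{ admissible}}Q_a(x). \tag{10}$$

The function $Q$ is finite exactly on $\mathcal{CS}$. It need not be convex.

### D. Data-Based Policy

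At time zero, choose an admissible $a_0$ with $Q_{a_0}(x_0)=Q(x_0)$. At time $t$, let $\lambda^*$ be any minimizer of the linear program $Q_{a_t}(x_t)$, and set

$$u_t=\sum_k\lambda^*_ku^k,\qquad a_{t+1}=\sigma a_t. \tag{11}$$

## IV. Properties

Propositions 1–3 form the main result. They rest on two lemmas about the prices.

**Lemma 1.**

(a) If $q^TR<1$, then $\gamma_0<\infty$.

(b) If $\gamma_b<\infty$, then for every $e\in\mathbb R^n$ there is $\nu\ge0$, supported on $\mathcal I_b\setminus\{b\}$, with

$$\sum_k\nu_k(x^k-x^b)=e,\qquad\sum_k\nu_k\alpha^b_k\le\gamma_b\|e\|. \tag{12}$$

*Proof.* At the origin we use the Charnes–Cooper substitution [20].

(a) Let $\nu\ge0$ be supported on $\mathcal C_0$. Direct substitution shows that

$$\sum_k\nu_kx^k=w,\quad S:=\sum_k\nu_kq^{N_k}E^0_k<1\quad\Longrightarrow\quad\mu=\frac{\nu}{1-S}\ \text{ is feasible in (6).} \tag{13}$$

The minimizers in (5) have $S\le q^TR<1$, which proves (a).

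(b) It suffices to treat $e=w\in\mathcal W$. The general case follows by writing $e$ as a nonnegative combination of signed unit vectors with total coefficient $\|e\|$. For $b\ne0$, take a minimizer in (8) and set $\nu_b=0$.

For $b=0$ we have $P^0_k=\gamma_0E^0_k$ and $\mathcal I_0=\mathcal C_0$. Take a minimizer $\mu$ in (6), which has $\mu_0=0$. Put $S'=\sum_k\mu_kq^{N_k}E^0_k$ and $\nu=\mu/(1+S')$. Then $\sum_k\nu_kx^k=w$ and

$$\sum_k\nu_k\alpha^0_k=\frac{\sum_kq^{N_k}\mu_k+\gamma_0S'}{1+S'}\le\gamma_0.\qquad\blacksquare$$

**Lemma 2.** Let $b\in\mathcal I_b$, let $\hat\lambda$ be a probability vector on $\mathcal I_b$, and let $e\in\mathbb R^n$ satisfy $\sum_k\hat\lambda_k\alpha^b_k+\gamma_b\|e\|\le1$. Then $x=\sum_k\hat\lambda_kx^k+e$ belongs to $\mathcal{CS}_b$, and

$$Q_b(x)\le\sum_k\hat\lambda_k\beta^b_k+\Lambda\gamma_b\|e\|.$$

*Proof.* If $e=0$, use $\hat\lambda$ itself. Otherwise $\gamma_b<\infty$. Take $\nu$ from (12) and define

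$$\lambda_k=\hat\lambda_k+\nu_k\quad(k\ne b),\qquad\lambda_b=\hat\lambda_b-\sum_k\nu_k.$$

These multipliers sum to one and represent $x$. Since $\alpha^b_k\ge1$ for $k\ne b$,

$$\sum_{k\ne b}\lambda_k\le\sum_k(\hat\lambda_k+\nu_k)\alpha^b_k\le1.$$

Hence $\lambda_b\ge0$. As $\lambda\le\hat\lambda+\nu$, we also have $\sum_k\lambda_k\alpha^b_k\le1$, so (9) holds.

For $k\in\mathcal I_b\setminus\{b\}$ we have $\beta^b_k\le\Lambda(1+P^b_k)\le\Lambda\alpha^b_k$. Therefore $\nu$ adds at most $\Lambda\gamma_b\|e\|$ to the objective. ∎

In what follows, $\Gamma$ denotes the largest finite price, or zero if no price is finite.

**Proposition 1** *(Feasibility).* Let Assumptions 1–3 hold and let $x_0\in\mathcal{CS}$. For every disturbance sequence allowed in (1), the policy (11) is defined at all times, $x_t\in\mathcal{CS}$ and $(x_t,u_t)\in\mathcal Z$. Moreover, $V_t=Q_{a_t}(x_t)$ satisfies

$$V_{t+1}\le V_t-\sum_k\lambda^*_k\ell^{a_t}_k+\Lambda\Gamma\|d_t\|. \tag{14}$$

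*Proof.* Suppose that $a=a_t$ is admissible and $x_t\in\mathcal{CS}_a$, as is the case at $t=0$. Put $b=\sigma a$. By definition,

$$J^a_k=\ell^a_k+J^b_{\sigma k},\qquad P^a_k=\gamma_b\varepsilon^a_k+P^b_{\sigma k}.$$

Thus $\sigma$ maps $\mathcal I_a$ into $\mathcal I_b$, and $b$ is admissible. For $k\in\mathcal I_a$ we also obtain

$$\alpha^b_{\sigma k}+\gamma_b\varepsilon^a_k\le\alpha^a_k/q,\qquad\beta^b_{\sigma k}+\Lambda\gamma_b\varepsilon^a_k=\beta^a_k-\ell^a_k. \tag{15}$$

To check the inequality, note that both sides vanish if $a=k=0$. Otherwise the exponent in (7) drops by one under $\sigma$, and $\mathbf 1\{\sigma k\ne b\}\le\mathbf 1\{k\ne a\}$.

The applied pair $z_t=\sum_k\lambda^*_kz^k$ lies in $\mathcal Z_a\subseteq\mathcal Z$ by convexity. Since a mean minimizes the mean squared distance,

$$\sum_k\lambda^*_k|z^k-z_t|^2\le\sum_k\lambda^*_k|z^k-z^a|^2. \tag{16}$$

Apply (3) with $z=z_t$ and $z'=z^k$, and average with the weights $\lambda^*_k$. The linear terms cancel, so

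$$\Big\|f(z_t)-\sum_k\lambda^*_kf(z^k)\Big\|\le\frac L2\sum_k\lambda^*_k|z^k-z^a|^2.$$

Define the shifted multipliers $\hat\lambda_j=\sum_{k:\,\sigma k=j}\lambda^*_k$. Using (2), we get

$$x_{t+1}=\sum_j\hat\lambda_jx^j+e,\qquad\|e\|\le\sum_k\lambda^*_k\varepsilon^a_k+\|d_t\|.$$

If $\gamma_b=\infty$, then $\omega=0$ and $\varepsilon^a_k=0$ on $\mathcal I_a$, so $e=0$. In all cases, (15), (9) and admissibility give

$$\sum_j\hat\lambda_j\alpha^b_j+\gamma_b\|e\|\le\frac1q\sum_k\lambda^*_k\alpha^a_k+\gamma_b\omega\le1.$$

Lemma 2 now yields $x_{t+1}\in\mathcal{CS}_b$. Its cost estimate and the identity in (15) yield (14). The claim follows by induction. ∎

**Proposition 2** *(Convergence).* Let Assumptions 1–3 hold. There are $C>0$ and $\theta\in(0,1)$ such that, for every $x_0\in\mathcal{CS}$, the closed loop (1), (11) satisfies

$$\|x_t\|\le C\Big(\theta^tQ(x_0)+\sum_{s<t}\theta^{t-1-s}\|d_s\|\Big). \tag{17}$$

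If $x_0$ also lies in $\mathcal{CS}_0$, then $Q(x_0)\le C\|x_0\|$.

If $q^TR<1$ and $\omega\gamma_0\le1-1/q$, then $\mathcal{CS}$ contains the ball $\|x\|\le1/\gamma_0$, and $Q(x)\le C\|x\|$ on all of $\mathcal{CS}$. In this case the origin is exponentially input-to-state stable on $\mathcal{CS}$.

*Proof.* Let $c=\min\{h(z^k)/\|x^k\|:\ x^k\ne0\}$, which is positive. Then

$$V_t\ge\sum_k\lambda^*_k\ell^{a_t}_k\ge c\sum_k\lambda^*_k\|x^k\|\ge c\|x_t\|. \tag{18}$$

The epigraph of $Q_0$ is a polyhedron. Hence on $\mathcal{CS}_0$ the function $Q_0$ is a maximum of finitely many affine functions. Each is nonpositive at the origin, because $Q_0(0)=0$. It follows that $Q_0(x)\le C_0\|x\|$ on $\mathcal{CS}_0$ for some $C_0>c$. Put $\theta=1-c/C_0$.

For $t\ge T$ we have $a_t=0$, so (14) and (18) give

$$V_{t+1}\le\theta V_t+\Lambda\Gamma\|d_t\|.$$

For $t<T$ the same inequality holds with $\theta$ replaced by one. Therefore

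$$V_t\le\theta^{-T}\Big(\theta^tV_0+\Lambda\Gamma\sum_{s<t}\theta^{t-1-s}\|d_s\|\Big),$$

and (17) follows from (18). Since $0=\sigma^Ta_0$ is admissible, $Q\le Q_0$, which proves the second claim.

Under the last hypotheses, $\gamma_0<\infty$ by Lemma 1, and the reference $0$ is admissible. Lemma 2, with $\hat\lambda$ concentrated on $0$, shows that $\mathcal{CS}_0$ contains the stated ball. On this ball $Q(x)\le C_0\|x\|$. On the rest of $\mathcal{CS}$, the function $Q$ is bounded and $\|x\|>1/\gamma_0$. Enlarging $C$ completes the proof. ∎

Whenever $R<1$, one can choose $q>1$ with $q^TR<1$. A positive disturbance level is then tolerated.

**Proposition 3** *(Cost).* Let Assumptions 1–3 hold and let $x_0\in\mathcal{CS}$. For every $\tau\ge1$, the closed loop (1), (11) satisfies

$$\sum_{t<\tau}h(x_t,u_t)\le Q(x_0)+\Lambda\Gamma\sum_{t<\tau}\|d_t\|.$$

In particular, without disturbances the infinite-horizon cost is at most $Q(x_0)$.

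*Proof.* Assumption 3 and (16) give

$$h(z_t)\le\sum_k\lambda^*_k\Big(h(z^k)+\frac m2|z^k-z_t|^2\Big)\le\sum_k\lambda^*_k\ell^{a_t}_k.$$

Sum (14) over $t<\tau$ and use $V_\tau\ge0$. ∎

**Remark 2.** For fixed parameters, storing more trajectories never shrinks $\mathcal{CS}$ and never increases $Q$. Indeed, the feasible sets in (6) grow. By induction on $N_a$, the feasible sets in (8) grow as well, and no existing price or label increases.

We now compare with [1]. Let $\mathcal{CS}^{\rm lin}$ be the convex hull of the stored states. Let $Q^{\rm lin}(x)$ be the least interpolated cost-to-go over all convex representations of $x$. These are the safe set and the Q-function of that paper.

**Proposition 4** *(Comparison).* Let Assumptions 1–3 hold with $\mathcal Z_a=\mathcal Z$ and $m=0$. Let $\Lambda$ be at least every stored cost-to-go.

(a) If $L=\omega=0$, all $r_k=0$ and $q=1$, then $\mathcal{CS}=\mathcal{CS}_0=\mathcal{CS}^{\rm lin}$, $Q=Q^{\rm lin}$, and (11) is the policy of [1].

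(b) Suppose that $q^TR<1$ and $\omega\gamma_0\le1-1/q$. Put $\bar P=\gamma_0\max_kE^0_k$ and $\kappa=q^T(1+\bar P)$. Then every $x\in\mathcal{CS}^{\rm lin}$ satisfies

$$x/\kappa\in\mathcal{CS}_0,\qquad Q(x/\kappa)\le\big(Q^{\rm lin}(x)+\Lambda\bar P\big)/\kappa.$$

*Proof.* In (a), every $P^a_k$ vanishes and every reference is admissible. The last inequality in (9) is then redundant, and $\beta^a_k$ is the stored cost-to-go.

In (b), divide the optimal multipliers of $Q^{\rm lin}(x)$ by $\kappa$ and put the remaining weight on sample $0$. The result satisfies (9), since $\alpha^0_k\le\kappa$ and $\alpha^0_0=0$. The cost estimate follows from $P^0_k\le\bar P$ and $\beta^0_0=0$. ∎

By part (a), Propositions 1–3 contain Propositions 1–3 of [1]. Part (b) is useful when the nonlinearity is weak over the whole data set. For stronger nonlinearities the other references are needed.

**Proposition 5** *(Tube).* Let Assumptions 1–3 hold, let $q^T\le3/2$, and fix $\rho>0$ and a sample $a\in\mathcal C_a$. Suppose that for every $b\in\{a,\sigma a,\dots,0\}$ and every $w\in\mathcal W$ there is $k\in\mathcal C_b$ with

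$$\|x^k-x^b-\rho w\|\le\rho/2,\qquad E^b_k\le\rho/4. \tag{19}$$

Then $\gamma_b\le12/\rho$ for all these $b$. If moreover $E^a_a\le\rho/36$ and $\omega\le(1-1/q)\rho/12$, then $\mathcal{CS}$ contains each ball $\|x-x^b\|\le\rho/24$, and on that ball

$$Q(x)\le J^b_b+\frac{12\Lambda}{\rho}\big(E^b_b+\|x-x^b\|\big).$$

*Proof.* Fix $b$. Given $p\in\mathbb R^n$, choose $w$ with $p^\top w=\|p\|_\infty$. The corresponding sample in (19) satisfies $p^\top(x^k-x^b)\ge\frac\rho2\|p\|_\infty$. By separation, the convex hull of the $2n$ vectors $x^k-x^b$ contains the $\ell_1$ ball of radius $\rho/2$. So each $w\in\mathcal W$ equals $\sum_k\nu_k(x^k-x^b)$ for some $\nu\ge0$ on these samples with $\sum_k\nu_k=2/\rho$.

For $b=0$, (13) applies with $S\le\frac32\cdot\frac2\rho\cdot\frac\rho4=\frac34$. Hence $\gamma_0\le\frac32\cdot\frac2\rho\cdot4=12/\rho$.

Now let $b\ne0$, and suppose that the bound holds at all later samples. The samples in (19) have $P^b_k\le3$, and so $\alpha^b_k\le6$. Thus (8) gives $\gamma_b\le12/\rho$.

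Under the additional hypotheses, each $b$ is admissible, $P^b_b\le12E^b_b/\rho\le1/3$ and $\alpha^b_b\le1/2$. Apply Lemma 2 with $\hat\lambda$ concentrated on $b$. ∎

To interpret (19), suppose that the neighboring trajectories return to the reference with

$$\sum_s|z^{\sigma^sk}-z^{\sigma^sb}|^2\le G\|x^k-x^b\|^2,$$

and that the bounds (2) sum to at most $\rho/8$ along each of them. Then $E^b_k\le\frac98LG\rho^2+\frac\rho8$, so the second inequality in (19) holds when $9LG\rho\le1$. This condition involves neither the length of the task nor the Lipschitz constant of $f$. At most $2n(N_a+1)$ neighboring trajectories are used.

## V. Examples

The first example shows that the policy of [1] has to be modified for nonlinear systems. The other two give lower bounds that hold for every controller, including adaptive ones. Throughout, $\mathcal Z_a=\mathcal Z$ and $m=0$. Unless stated otherwise, $q=1$, $\omega=0$ and $r_k=0$. We use the function $\varphi(s)=s(1-|s|)$. It vanishes at $0$ and $\pm1$, and its derivative is $2$-Lipschitz.

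### A. Example I: An Unstable Scalar System

Let

$$f(x,u)=5\varphi(x)+u,\qquad h=|x|+|u|,\qquad\mathcal Z=[-1,1]\times[-2,2],$$

and take $L=10$ and $\Lambda=3$. Let $\delta=1/260$. For each nonzero multiple $x^k$ of $\delta$ in $[-1,1]$, store the input $u^k=-5\varphi(x^k)$, which reaches the origin in one step.

The objective of [1] is at least $|x|+\sum_k\lambda_k|u^k|$. The samples at $0$ and $\pm1$ attain the value $|x|$, so every minimizer gives $u=0$. The origin is then unstable. From $x_0=1/2$ the next state is $5/4$, which violates the constraints.

For policy (11), adjacent grid points satisfy $|z^k-z^a|^2\le26\delta^2$. Hence $E^a_k=\varepsilon^a_k\le130\delta^2=\delta/2$. By (13), $\gamma_0\le2/\delta$, and so $P^a_k\le1$ for adjacent points. Also $P^a_a=0$ and $R\le1/2$.

Represent any $x\in[-1,1]$ by two adjacent grid points, and let $a$ be the nearer one. Then $\lambda_kP^a_k\le\lambda_a$, so (9) holds. Thus $\mathcal{CS}=[-1,1]$. With the same data, policy (11) is safe and exponentially stabilizing on the entire state constraint set.

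### B. Example II: A Shift Register

Let $\mathcal Z=\{\|x\|\le1,\ |u|\le1\}$, $h=\|x\|$ and $\Lambda=n$. Store the two trajectories $e_1,\dots,e_n$ and $-e_1,\dots,-e_n$, with zero inputs. The sample $\pm e_i$ has $J^0_k=n-i+1$ and $E^0_k=(n-i+1)L/2$. Hence

$$R=nL/2,\qquad\mathcal{CS}^{\rm lin}=\{\|x\|\le1\}.$$

Let $A$ be the shift matrix, with $Ae_i=e_{i+1}$ for $i<n$ and $Ae_n=0$. The plant

$$f^\star(x,u)=Ax+\frac L2\,e_1\sum_{i=1}^n\varphi(e_i^\top x)$$

reproduces the data and satisfies (3). It ignores the input, so every controller produces the same states on it.

**Proposition 6** *(Sharpness).* For these data the following statements hold.

(a) If $R\ge1$, no controller exponentially stabilizes the origin of $f^\star$.

(b) If $R<1$ and $0<\xi\le1-R$, then $Q(\xi e_1)\le n\xi/(1-R)$. On $f^\star$, every controller incurs a cost of at least $n\xi/(1-R+R\xi)$ from $\xi e_1$. The ratio of the two bounds tends to one as $\xi\to0$.

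(c) If $R<1$, then $\mathcal{CS}\supseteq(1-R)\,\mathcal{CS}^{\rm lin}$. If $n\ge4$ is even and $(1+R/4)^{-1}<\zeta\le1$, there is a state of norm $\zeta$ from which no controller satisfies the constraints on $f^\star$.

(d) If $L=0$ and $q=1+1/n$, the reference $0$ is admissible for $\omega\le1/(3(n+1))$. For $\omega>1/n$, no controller satisfies the constraints on $f^\star$ for all disturbances.

*Proof.* (a) The state Jacobian $F$ of $f^\star$ at the origin has characteristic polynomial

$$s^n-\tfrac L2(s^{n-1}+\dots+1).$$

Its value at $s=1$ is $1-R\le0$, so $F$ has a real eigenvalue of at least one. Differentiating a local bound $\|x_t\|\le C\theta^t\|x_0\|$ at the origin would give $\|F^t\|\le C\theta^t$, a contradiction.

(b) By (13), $\gamma_0\le1/(1-R)$, so $P^0_k\le R/(1-R)$. Weight $\xi$ on $e_1$ and weight $1-\xi$ on the origin satisfy (9) and give the upper bound.

For the lower bound, let $v_t=e_1^\top x_t$, with $v_t=0$ for $t<0$. Then

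$$v_0=\xi,\qquad v_{t+1}=\frac L2\sum_{s=0}^{n-1}\varphi(v_{t-s}).$$

By induction $0\le v_t\le\xi$, and so $\varphi(v_t)\ge(1-\xi)v_t$. Summing over $t$ gives

$$\sum_tv_t\ge\xi+R(1-\xi)\sum_tv_t.$$

The total cost equals $n\sum_tv_t$, which proves the lower bound.

(c) The inclusion follows from Proposition 4(b), since $\kappa\le1/(1-R)$. For the second claim, start from $x_0=\frac{2\zeta}n(e_1+\dots+e_{n/2})$, and suppose that the constraints hold up to time $n/2$. All entries then remain in $[0,1]$, and no nonzero entry leaves the register during these steps. Each of the $n/2$ original entries has $\varphi(2\zeta/n)\ge\zeta/n$. The norm therefore grows by at least $L\zeta/4$ per step, and $\|x_{n/2}\|\ge\zeta(1+R/4)>1$. This is a contradiction.

(d) Here $\gamma_0\le q^n<3$ and $1-1/q=1/(n+1)$. On the other hand, the disturbance $d_t=\omega e_1$ gives $\|x_n\|=n\omega$ from every initial state. ∎

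### C. Example III: Inexact One-Step Data

For the following class, the condition $R<1$ is exact on every data set, whatever the stored inputs.

**Proposition 7** *(Necessity).* Let $L=0$, let every trajectory consist of one sample in $\mathcal Z$, and let the bounds $r_k$ be arbitrary. Suppose that the set of pairs $(x^k,r_k)$ is invariant under $x\mapsto-x$, that Assumption 3 holds, and that $\Lambda\ge\max_kh(z^k)$. Then some controller locally exponentially stabilizes all plants satisfying (2) and (3) if and only if $R<1$.

*Proof.* Sufficiency is Proposition 2. Suppose that $R\ge1$, and note that $E^0_k=r_k$. The dual of the inner program in (5) is

$$\max\{p^\top w:\ p^\top x^k\le r_k\ \ \forall k\},$$

which is feasible. By linear programming duality, some $w\in\mathcal W$ and some feasible $p$ satisfy $p^\top w\ge1$. Symmetry gives $|p^\top x^k|\le r_k$. Hence the plant $f(x,u)=(p^\top x)\,w$ satisfies (2) and (3). It has the uncontrollable eigenvalue $p^\top w\ge1$. ∎

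## VI. Conclusions

Holding weight in reserve on a reference trajectory extends the feasibility, stability and cost guarantees of [1] to unknown nonlinear systems, inexact data and small disturbances. After initialization, the online computation remains one linear program per step. The stability threshold and the leading constant of the cost bound are optimal in the worst case.

The method needs valid bounds $L$ and $r_k$. Its safe set can be small or empty if the data do not surround the references. We do not claim that $R<1$ is necessary for every data set, and we report no experiments.

## VII. Appendix

Here we show that large curvature is not in itself an obstacle. Suitable finite data exist whenever the linearization at the origin is stabilizable.

**Assumption 4.** The origin is interior to $\mathcal Z$, and the linearization of $f$ there is stabilizable. Inequality (3) and the convexity in Assumption 3 hold on every open ball contained in $\mathcal Z$. Each $\mathcal Z_a$ is the largest such ball centered at $z^a$.

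**Proposition 8** *(Existence of Data).* Let Assumptions 3 and 4 hold. Let $(\bar x_t,\bar u_t)_{t\ge0}$ be an undisturbed trajectory in the interior of $\mathcal Z$, with $\bar x_t\to0$ and total cost $\bar J<\Lambda$. For every $\eta>0$ there are an integer $N$ and $1+2n(N+1)$ finite trajectories, satisfying Assumption 1, with the following property. If $q^T\le3/2$ and $\omega\Gamma\le1-1/q$, then $q^TR<1$ and $Q\le\bar J+\eta$ on a neighborhood of $\bar x_0$.

*Proof.* All trajectories below are undisturbed. We set $r_k=\|f(z^k)\|$ at the last sample of each, and $r_k=0$ elsewhere. The cost $h$ is locally Lipschitz in the interior of $\mathcal Z$, because $h+\frac m2|\cdot|^2$ is locally convex there.

First choose a linear feedback that stabilizes the linearization. It also stabilizes $f$ locally and exponentially. Store its $2n$ trajectories from $\rho_0w$, $w\in\mathcal W$, stopping each when the next state has norm at most $\rho_0^2$. Their first samples have $J^0_k=O(\rho_0)$ and $E^0_k=O(\rho_0^2)$. Fix $\rho_0$ so small that these samples lie in $\mathcal C_0$ and satisfy $E^0_k\le\rho_0/4$. Then $R\le1/4$, and Proposition 5 with $a=0$ gives $\gamma_0\le12/\rho_0$.

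Next choose $N\ge1$ such that

$$\frac{12}{\rho_0}\|\bar x_N\|\le\min\Big\{\frac13,\frac\eta{2\Lambda}\Big\}.$$

Store the first $N$ pairs of the given trajectory, and let $a$ be the first of these samples. Then $J^a_a\le\bar J$ and $P^a_a=\gamma_0\|\bar x_N\|$. Hence $\alpha^a_a\le1/2$ and $\beta^a_a\le\bar J+\eta/2$.

Finally, for every $t<N$ and $w\in\mathcal W$, store the trajectory that starts at $\bar x_t+\rho w$ and applies $\bar u_t,\dots,\bar u_{N-1}$. As $\rho\to0$, it converges to the corresponding tail of the reference. Since $\bar J<\Lambda$, its first sample lies in $\mathcal C_{\sigma^ta}$ for all small $\rho>0$. Fix one such $\rho$ for all $t$ and $w$.

If the prices after $\sigma^ta$ are finite, this first sample lies in $\mathcal I_{\sigma^ta}$, and weight $1/\rho$ on it is feasible in (8). By backward induction all prices along the reference are finite, so $a$ is admissible. Lemma 2 then gives $Q(x)\le\bar J+\eta$ whenever

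$$\gamma_a\|x-\bar x_0\|\le\min\Big\{\frac12,\frac\eta{2\Lambda}\Big\}.\qquad\blacksquare$$

For $q=1$ and $\omega=0$, Remark 2 and a finite subcover show that any compact set of such initial states lies in the safe set of a single finite data set.
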